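\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sym}{\operatorname{Sym}}

\begin{document}
\title{The Capacity of Perfect Privacy for Every Finite Memoryless Source, With and Without Direct Access to the Private Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the disclosure of useful data $Y^n$ when the disclosed data must be exactly independent of correlated private data $X^n$. The source is i.i.d.\ on finite alphabets, the agent observes $Y^n$ and may randomize, and utility is mutual information. With direct access to $X^n$, the optimal utility per symbol is known to tend to $H(Y|X)$. We determine the limit without direct access for every such source. It equals $\sum_y P_Y(y)\log(\Lambda(y)/P_Y(y))$, where $\Lambda(y)$ is the largest probability of $y$ under a distribution of $Y$ that leaves the distribution of $X$ unchanged. This is a special case of a single-letter formula that covers every finite memoryless side observation of the private data. As a consequence, linear programming decides whether direct access increases the limiting rate, although the one-shot question is NP-hard. For uniform useful data and additive noise on a finite abelian group, the rate is the logarithm of a Lov\'asz number. We also find the limiting trade-off when one part of the private data must remain perfectly private and a positive total leakage rate is allowed. Finally, we find the capacity under exact secrecy of every finite wiretap channel whose main channel is noiseless.
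\end{abstract}

\section{Introduction}
A basic problem in information theoretic privacy is to reveal as much as possible about useful data $Y$ while revealing nothing about correlated private data $X$.

The privacy funnel was introduced in \cite{funnel}. Its zero-leakage endpoint $g_0(P_{XY})$, for an agent who observes only $Y$, is studied in \cite{notes,pic,borz}. It is positive exactly when the columns of the leakage matrix $P_{X|Y}$ are linearly dependent, a condition that goes back to \cite{berger}. In \cite{borz}, $g_0$ is expressed as a linear program over the vertices of a polytope, of which there can be exponentially many. Computing the privacy funnel is NP-hard \cite{bruno}. Mechanisms with different observations are compared in \cite{wang}.

The function $h_0(P_{XY})$, for an agent who also observes $X$, is studied in \cite{shkel} by means of functional representations. It lies within a logarithmic term of $H(Y|X)$ \cite{sfrl}, and it is now known to within $\log e$ bits \cite{hill}. Zamani, Oechtering and Skoglund \cite{zos} bound the utility in both scenarios for several leakage criteria and for prioritized private data. For mutual information leakage, they show that direct access gives no advantage if the common information of $X$ and $Y$ equals $I(X;Y)$. The sources with $g_0=h_0$ are characterized in \cite{coban}, where recognizing them is shown to be NP-complete.

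A mechanism can also act jointly on $n$ independent samples. With direct access, the utility per sample then tends to $H(Y|X)$ \cite{sfrl}. Without it, random hashing achieves the same rate with a small leakage \cite{bbcm,datta}. At exactly zero leakage, however, the rate without direct access can be zero. We are not aware of a published formula for this rate. The large-sample results of \cite{sample} concern a different requirement, namely independence from each sample separately.

In this paper we determine the rate for every finite i.i.d.\ source. The results have three parts.

\textbf{Part I (\emph{Perfect privacy with arbitrary access}):} The agent observes $Y$ and a side observation $S$, which may be constant, equal to $X$, or anything in between. We prove that the optimal rate is
\begin{align}\label{eq:formula}
C^*(P_{XYS})=\sum_{y}\ \max_{Q\in\mathcal Q}\ \sum_{s}P_{YS}(y,s)\log\frac{Q(y,s)}{P_{YS}(y,s)},
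\end{align}
where $\mathcal Q$ is the polytope of distributions on the support of $(Y,S)$ that induce the correct distribution of $X$.

\textbf{Part II (\emph{Prioritized private data}):} Let $X=(X_1,X_2)$, where $X_1$ must be perfectly private and the total leakage rate is at most $\epsilon>0$. We prove that the optimal rate is $\min\{C^*(P_{X_1YS}),\,H(Y|X)+\epsilon\}$.

\textbf{Part III (\emph{Exact secrecy}):} For a finite wiretap channel with a noiseless main channel, we prove that the capacity under exactly zero leakage is the logarithm of the value of one linear program.

Our contributions can be summarized as follows.

\textbf{(i)} We give a construction that attains a linear programming bound with exact independence. It removes probability mass in small steps, so that each step has to protect only one binary variable per sample.

\textbf{(ii)} We compute the asymptotic value of direct access and characterize the sources for which it is zero.

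\textbf{(iii)} We show that the logarithm of the Lov\'asz number \cite{lovasz} of every abelian Cayley graph is a perfect privacy capacity. An earlier operational meaning of this number, valid for all graphs, uses quantum no-signalling assistance \cite{duan}.

Some ingredients are known. The converse is a duality argument in the spirit of \cite{delsarte,lovasz}. Lemma~\ref{lem:code} is a resolvability bound \cite{han} of R\'enyi order infinity, as in \cite{yutan1}. Making an approximate simulation exact through a rarely used correction is an idea from exact common information \cite{kumar,yutan2}. That idea does not apply directly here. An agent who cannot see $X^n$ cannot produce an arbitrary correction, and the distribution of the observations is fixed. Lemmas~\ref{lem:split} and~\ref{lem:many} overcome these two obstacles.

\textbf{Notation:} Logarithms are in base two, $h(\cdot)$ is the binary entropy, and $[t]^+=\max\{t,0\}$. Distributions are column vectors, inequalities between them are entrywise, and $\delta_z$ is the point mass at $z$. A channel $W$ maps a distribution $p$ to $Wp$. For a distribution $\mu$ on sequences, $\Sym(\mu)$ is its average over all permutations of the coordinates. Thus $\Sym(\mu)=\pi^{\otimes n}$ holds exactly when the type of the sequence has the same law under $\mu$ as under $\pi^{\otimes n}$.

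\section{System Model and Problem Formulation}
Let $(X,Y,S)$ take finitely many values, with $P_X$ and $P_Y$ positive. The agent's observation is $A=(Y,S)$. We denote its support by $\mathcal A$ and its distribution by $P$. Sums over $s$ range over the pairs $(y,s)\in\mathcal A$. Let $W=P_{X|A}$ and
\begin{align*}
\mathcal Q=\{Q\in\mathbb R^{\mathcal A}:\ Q\ge 0,\ WQ=P_X\}.
\end{align*}
Every element of $\mathcal Q$ is a distribution, and $P\in\mathcal Q$. No assumption is made on the rank of $W$. The triple $(X^n,Y^n,S^n)$ consists of $n$ independent copies of $(X,Y,S)$. The disclosed data $U$ is generated by a kernel $P_{U|A^n}$ with any finite output alphabet, so that $X^n-A^n-U$ is a Markov chain.

\subsection{Perfect privacy with arbitrary access}
We define the \emph{capacity of perfect privacy} by
\begin{align}\label{eq:cap}
C(P_{XYS})=\lim_{n\to\infty}\frac1n\ \sup_{P_{U|A^n}:\ I(U;X^n)=0} I(U;Y^n).
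\end{align}
Mechanisms can be run independently on disjoint blocks. Hence the supremum is superadditive in $n$, and the limit exists and equals the supremum over $n$.

\begin{remark}
A constant $S$ and $S=X$ give the two scenarios of \cite{zos}. In these cases \eqref{eq:cap} becomes, respectively,
\begin{align*}
\bar g_0(P_{XY})=\lim_{n\to\infty}\tfrac1n g_0(P_{XY}^{\otimes n}),\qquad
\bar h_0(P_{XY})=\lim_{n\to\infty}\tfrac1n h_0(P_{XY}^{\otimes n}).
\end{align*}
\end{remark}

\subsection{Prioritized private data}
For $X=(X_1,X_2)$ and $\epsilon\ge0$, let
\begin{align}\label{eq:prio}
C^{p}(\epsilon)=\lim_{n\to\infty}\frac1n\ \sup_{\substack{P_{U|A^n}:\ I(U;X_1^n)=0,\\ I(U;X^n)\le n\epsilon}} I(U;Y^n).
\end{align}
Again the limit exists and equals the supremum over $n$.

\begin{remark}
In \cite{zos}, priority means that $X_1$ leaks no more than $X_2$. Problem \eqref{eq:prio} imposes the stricter requirement that $X_1$ does not leak at all.
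\end{remark}

\subsection{Exact secrecy}
In this part only a channel $W$ from a finite set $\mathcal Y$ to a finite set $\mathcal X$ is given. To send a uniform message $m\in\{1,\dots,M\}$, the encoder draws $Y^n$ from a distribution $\mu_m$. The receiver observes $Y^n$, and an eavesdropper observes its image through $W^{\otimes n}$. We require that $W^{\otimes n}\mu_m$ be the same for all $m$. Let $C^{w}(W)$ be the supremum of the rates $\frac1n\log M$ achievable with vanishing average error probability.

\section{Relation Between the Problems}
We first record the bounds that follow from earlier work.

\begin{proposition}
We have $g_0(P_{XY})\le\bar g_0(P_{XY})\le C(P_{XYS})\le\bar h_0(P_{XY})=H(Y|X)$.
\end{proposition}
\begin{proof}
The first inequality is superadditivity. The next two hold because the agent may ignore $S$, and an agent who knows $(X,Y)$ can simulate $S$. Every $U$ satisfies
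\begin{align}\label{eq:trivial}
I(U;Y^n)\le I(U;X^n)+nH(Y|X).
\end{align}
Finally, the Strong Functional Representation Lemma \cite{sfrl} gives $h_0(P_{XY}^{\otimes n})\ge nH(Y|X)-\log(nI(X;Y)+1)-4$.
\end{proof}

If a leakage of $o(n)$ is permitted, every level of access yields the rate $H(Y|X)$ \cite{datta}. In contrast, suppose that the columns of $P_{X|Y}$ are linearly independent. Then so are those of its Kronecker powers, and $\bar g_0=0$. Exact independence therefore has a first-order cost that depends on what the agent observes.

\section{Main Results}
We first prove that $C=C^*$ and study special cases. We then treat the other two problems.

\subsection{Perfect privacy with arbitrary access}
For each $y$, let $Q_y\in\mathcal Q$ attain the maximum in \eqref{eq:formula}. The choice $Q=P$ has value zero, so $Q_y(y,s)>0$ whenever $(y,s)\in\mathcal A$. Define
\begin{align}\label{eq:omega}
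\omega(y,s)=\frac{P_{S|Y}(s|y)}{Q_y(y,s)},\qquad\text{so that}\qquad \E\log\omega(A)=H(Y)-C^*.
\end{align}
The following converse also allows a small leakage.

\begin{lemma}\label{lem:conv}
There is a constant $B\ge1$, depending only on $P_{XYS}$, such that for every $n$ and every $P_{U|A^n}$,
\begin{align*}
I(U;Y^n)\le nC^*+\log(1+B^nd),\qquad\text{where}\quad d=\sum_uP_U(u)\big\|P_{X^n|U=u}-P_X^{\otimes n}\big\|_1 .
\end{align*}
\end{lemma}
\begin{proof}
See Appendix A.
\end{proof}

For achievability we describe a mechanism by its posteriors. We keep $W$ fixed and let the distribution of $A$ vary. Given a distribution $p$ on $\mathcal A$, an \emph{$n$-letter scheme for $p$} is a random distribution $\mu$ on $\mathcal A^n$, with finitely many possible values, such that
\begin{align}\label{eq:scheme}
\E\mu=p^{\otimes n}\qquad\text{and}\qquad W^{\otimes n}\mu=(Wp)^{\otimes n}\ \text{ for every value of }\mu.
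\end{align}
Its \emph{cost} is $\E H_Y(\mu)$, where $H_Y(\mu)$ is the entropy of $Y^n$ under $\mu$. By Bayes' rule, the schemes for $p$ are exactly the posteriors $\mu=P_{A^n|U}$ of perfectly private mechanisms for the source $p$. The cost equals $H(Y^n|U)$.

Let $\Phi_n(p)$ be the infimum of the cost, with $\Phi_0(p)=0$. It is subadditive in $n$, so
\begin{align*}
\Phi(p)=\lim_{n\to\infty}\tfrac1n\Phi_n(p)\in[0,\log|\mathcal Y|]
\end{align*}
exists. We have $C=H(Y)-\Phi(P)$. Also, $\Phi(p)=0$ if $Y$ is constant under $p$.

The next lemma combines schemes by means of a hidden sequence of labels, which need not be i.i.d.

\begin{lemma}\label{lem:comp}
Let $p=\sum_z\pi(z)p_z$ be a finite mixture. Let $Z^n$ be a random sequence of labels such that
\begin{align}\label{eq:labels}
\Sym(P_{Z^n})=\pi^{\otimes n}\qquad\text{and}\qquad \E\bigotimes_{i=1}^nWp_{Z_i}=(Wp)^{\otimes n}.
\end{align}
Then $\Phi_n(p)\le H(Z^n)+\sum_z\E\,\Phi_{N_z}(p_z)$, where $N_z\sim\mathrm{Binomial}(n,\pi(z))$.
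\end{lemma}
\begin{proof}
See Appendix A.
\end{proof}

We now construct label sequences of low entropy. Fix $0<\alpha\le\lambda<1$ and put
\begin{align*}
\nu=\alpha\delta_1+(1-\alpha)\delta_2,\qquad
\tilde\nu=\lambda\delta_1+(1-\lambda)\delta_3,\qquad
R(\alpha,\lambda)=\alpha\log\frac1\lambda+(1-\alpha)\log\frac1{1-\alpha}.
\end{align*}
Let $K$ be the channel from $\{1,2\}$ to $\{1,3\}$ with $K(1|1)=1$ and $K(3|2)=\frac{1-\lambda}{1-\alpha}$. Then $K\nu=\tilde\nu$.

\begin{lemma}\label{lem:code}
For every $\eta\in(0,1)$ and $k\ge1$ there is a distribution $\sigma$ on $\{1,2\}^k$ such that
\begin{align*}
\Sym(\sigma)=\nu^{\otimes k},\qquad K^{\otimes k}\sigma\le(1+\eta)\tilde\nu^{\otimes k},\qquad
H(\sigma)\le kR(\alpha,\lambda)+\log\frac{6k(k+1)}{\eta^2}.
\end{align*}
\end{lemma}
\begin{proof}
See Appendix A.
\end{proof}

\begin{lemma}[Splitting Lemma]\label{lem:split}
Let $p,p_1,p_2,p_3$ be distributions on $\mathcal A$, where $p$ has full support, and let $0<\alpha\le\lambda<1$. If
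\begin{align*}
p=\alpha p_1+(1-\alpha)p_2\qquad\text{and}\qquad Wp=W\big(\lambda p_1+(1-\lambda)p_3\big),
\end{align*}
then
\begin{align*}
\Phi(p)\le\alpha\Phi(p_1)+(1-\alpha)\Phi(p_2)+R(\alpha,\lambda).
\end{align*}
\end{lemma}
\begin{proof}
See Appendix A.
\end{proof}

\begin{remark}
Independent labels would cost $h(\alpha)=R(\alpha,\alpha)$. The lemma replaces the true weight $\alpha$ of $p_1$, inside the first logarithm, by any weight $\lambda$ that is compatible with the distribution of $X$. In its proof, most blocks of labels come from Lemma~\ref{lem:code}, and rare blocks over $\{1,3\}$ cancel their bias exactly. The rare blocks are assembled from a small reserve of samples, so the source distribution is unchanged.
\end{remark}

Applying Lemma~\ref{lem:split} along an arbitrary tree of splits is wasteful, because each split changes the distribution against which the next $\lambda$ is measured. We avoid this loss by splitting off a very small amount of each component in turn. The remainder stays close to $P$ and returns to $P$ after one round.

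\begin{lemma}\label{lem:many}
Let $P=\sum_{j=1}^m w_jq_j$ be a mixture of distributions with $w_j>0$. Suppose that $\lambda_j\in(0,1]$ and $\tilde Q_j\in\mathcal Q$ satisfy $\lambda_jq_j\le\tilde Q_j$ for each $j$. Then
\begin{align*}
\Phi(P)\le\sum_{j=1}^mw_j\Big(\Phi(q_j)+\log\frac1{\lambda_j}\Big)+\log e.
\end{align*}
\end{lemma}
\begin{proof}
Choose $\delta\in(0,1)$ with $\delta\le(1-\delta)^2\min_j\lambda_j$. For $0\le j\le m$ define
\begin{align*}
t_j=1-\delta\sum_{i\le j}w_i,\qquad P_j=\frac1{t_j}\Big(P-\delta\sum_{i\le j}w_iq_i\Big).
\end{align*}
Then $t_0=1$, $t_m=1-\delta$ and $P_0=P_m=P$. Each $P_j$ is a distribution with $P_j\ge(1-\delta)P$, so it has full support. With $\alpha_j=\delta w_j/t_{j-1}$ we have
\begin{align*}
P_{j-1}=\alpha_jq_j+(1-\alpha_j)P_j,\qquad \alpha_j\le(1-\delta)\lambda_j.
\end{align*}
The vector $P_{j-1}+(1-\delta)(\tilde Q_j-P)$ has total mass one, has the same image under $W$ as $P_{j-1}$, and dominates $(1-\delta)\lambda_jq_j$. It can therefore be written as $\lambda q_j+(1-\lambda)p_3$, where $\lambda=(1-\delta)\lambda_j$ and $p_3$ is a distribution.

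Apply Lemma~\ref{lem:split}, use $(1-\alpha)\log\frac1{1-\alpha}\le\alpha\log e$, and multiply by $t_{j-1}$. This gives
\begin{align*}
t_{j-1}\Phi(P_{j-1})-t_j\Phi(P_j)\le\delta w_j\Big(\Phi(q_j)+\log\frac{e}{(1-\delta)\lambda_j}\Big).
\end{align*}
The left sides sum to $\Phi(P)-(1-\delta)\Phi(P)=\delta\Phi(P)$. Divide by $\delta$ and let $\delta\to0$.
\end{proof}

The loss $\log e$ does not depend on the alphabets. It therefore becomes negligible when the lemma is applied to blocks.

\begin{theorem}\label{th:main}
For every $P_{XYS}$ on finite alphabets,
\begin{align*}
C(P_{XYS})=\sum_{y}\ \max_{Q\in\mathcal Q}\ \sum_{s}P(y,s)\log\frac{Q(y,s)}{P(y,s)}.
\end{align*}
\end{theorem}
\begin{proof}
Lemma~\ref{lem:conv} with $d=0$ gives $C\le C^*$.

For the reverse inequality, regard $(X^k,Y^k,S^k)$ as one source letter. The quantity $\Phi$ for this source equals $k\Phi(P)$. Let $T$ be the type of $A^k$. For each value $j=(y^k,t)$ of $(Y^k,T)$ with probability $w_j>0$, let $q_j$ be the conditional law of $A^k$ given that value. Since $Y^k$ is constant under $q_j$, we have $\Phi(q_j)=0$. The product $\prod_i\omega(a_i)$ takes a single value $\omega_j$ on the support of $q_j$.

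Put $\tilde Q_j=\bigotimes_iQ_{y_i}$, so that $W^{\otimes k}\tilde Q_j=P_X^{\otimes k}$. For $a^k=(y^k,s^k)$ in the support of $q_j$, \eqref{eq:omega} gives
\begin{align}\label{eq:lambda}
\tilde Q_j(a^k)=\frac{P_{S^k|Y^k}(s^k|y^k)}{\omega_j}=\lambda_jq_j(a^k),\qquad\text{where}\quad\lambda_j=\frac{P_{T|Y^k}(t|y^k)}{\omega_j}.
\end{align}
Hence $\lambda_jq_j\le\tilde Q_j$, and in particular $\lambda_j\le1$. Lemma~\ref{lem:many} yields
\begin{align*}
k\Phi(P)&\le k\,\E\log\omega(A)+H(T|Y^k)+\log e\\
&\le k\big(H(Y)-C^*\big)+|\mathcal A|\log(k+1)+\log e.
\end{align*}
Dividing by $k$ and letting $k\to\infty$ gives $C=H(Y)-\Phi(P)\ge C^*$.
\end{proof}

\begin{remark}
The same limit holds under sufficiently fast exponential decay of the leakage. In \eqref{eq:cap}, independence may be replaced by $I(U;X^n)\le B^{-2n}$. It may also be replaced by the strong $\ell_1$ criterion of \cite{zos} with parameter $B^{-n}$, that is, $\|P_{X^n|U=u}-P_X^{\otimes n}\|_1\le B^{-n}$ for all $u$. In both cases $B^nd\le\sqrt2$ in Lemma~\ref{lem:conv}, by Pinsker's inequality in the first case.
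\end{remark}

For $S=X$, every $Q\in\mathcal Q$ satisfies $Q(y,x)\le P_X(x)$. For a fixed $y$, equality can hold for all $(y,x)\in\mathcal A$ at once. Theorem~\ref{th:main} then returns $H(Y|X)$. The next example shows the intermediate behavior.

\begin{example}[Binary symmetric channel]
Let $X$ be a uniform bit, and let $Y$ differ from $X$ with probability $q\in(0,\frac12)$, independently of $X$. Independently again, $S$ equals $X$ with probability $\theta\in(0,1]$ and is otherwise an erasure $\mathsf e$. For a fixed $y$, write $Q(y,\mathsf e)=t/2$. It is optimal to put the remaining mass on $(y,0)$ and $(y,1)$. Hence
\begin{align*}
C=\max_{0\le t\le\frac1{1-q}}\Big\{(1-\theta)\log\frac{t}{1-\theta}+\theta(1-q)\log\frac{1-(1-q)t}{\theta(1-q)}+\theta q\log\frac{1-qt}{\theta q}\Big\},
\end{align*}
where the first term is absent for $\theta=1$. This equals $h(q)$ at $\theta=1$ and tends to $\log\frac1{1-q}>0$ as $\theta\to0$. With no access at all, the capacity is zero.
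\end{example}

\subsection*{Special case: no direct access}
Let $S$ be constant and define
\begin{align*}
\Lambda(y)=\max\{Q(y):\ Q\ge0,\ P_{X|Y}Q=P_X\}.
\end{align*}
This is a linear program in $|\mathcal Y|$ variables. Let $\mathcal X_y$ be the support of $P_{X|Y=y}$.

\begin{corollary}\label{cor:blind}
For every $P_{XY}$ on finite alphabets,
\begin{align}\label{eq:blind}
\bar g_0(P_{XY})=\sum_yP_Y(y)\log\frac{\Lambda(y)}{P_Y(y)},\qquad
\bar h_0(P_{XY})-\bar g_0(P_{XY})=\E\log\frac1{\Lambda(Y)}-I(X;Y).
\end{align}
Moreover, $\bar g_0=\bar h_0$ if and only if the following hold for every $y$:
\begin{itemize}
\item[(a)] $P_{X|Y=y}$ equals $P_X$ conditioned on $\mathcal X_y$;
\item[(b)] the vector obtained from $P_X$ by setting its entries in $\mathcal X_y$ to zero is a nonnegative combination of the columns of $P_{X|Y}$.
\end{itemize}
\end{corollary}
\begin{proof}
Equation \eqref{eq:blind} follows from Theorem~\ref{th:main}. Note that $\Lambda(y)$ is the largest $\lambda$ for which $P_X-\lambda P_{X|Y=y}$ is a nonnegative combination of the columns. Therefore
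\begin{align*}
\log\frac1{\Lambda(y)}\ \ge\ \max_x\log\frac{P_{X|Y}(x|y)}{P_X(x)}\ \ge\ D(P_{X|Y=y}\|P_X).
\end{align*}
The right side averages to $I(X;Y)$, so $\bar g_0=\bar h_0$ holds exactly when both inequalities are tight for every $y$. The second is tight exactly when (a) holds. Given (a), the first is tight exactly when $\Lambda(y)=P_X(\mathcal X_y)$, which is (b).
\end{proof}

For rational $P_{XY}$, conditions (a) and (b) can be checked in polynomial time. The one-shot equality $g_0=h_0$ is equivalent to $g_0=H(Y|X)$ \cite{shkel,zos}, and deciding it is NP-complete \cite{coban}. The next example shows that the two criteria differ.

\begin{example}
Let $Y$ be a uniform two-element subset of $\{1,\dots,5\}$, and let $X$ be a uniform element of $Y$. Conditions (a) and (b) hold, so $\bar g_0=H(Y|X)=2$.

Here $\mathcal Q$ is $\frac25$ times the fractional perfect matching polytope of $K_5$. Its vertices are supported on disjoint edges and odd cycles \cite{balinski}. An edge with a triangle has entropy $\log5-\frac25$, and a five-cycle has entropy $\log5$. By symmetry, $P_Y$ is an average of vertices of the first kind. Concavity of entropy then gives $g_0=\log10-\log5+\frac25=\frac75$.
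\end{example}

\begin{example}[The gain from blocks is unbounded]
Let $X$ be uniform on $\{1,\dots,m\}$ with $m\ge3$. With probability $\delta\in(0,1)$, let $Y=\{X\}$. Otherwise let $Y$ be a uniform $(m-1)$-element set containing $X$. Conditions (a) and (b) hold, so $\bar g_0=h(\delta)+(1-\delta)\log(m-1)$.

The polytope $\mathcal Q$ does not depend on $\delta$. It has only one point with no mass on singletons, because the other $m$ columns are linearly independent. The posteriors of any one-letter mechanism have average mass $\delta$ on singletons. By compactness, they converge in probability to that point as $\delta\to0$. Hence $g_0\to0$, whereas $\bar g_0\to\log(m-1)$.
\end{example}

\subsection*{Special case: additive noise}
The Lov\'asz number $\vartheta(G)$ of a graph $G$ is the largest sum of entries of a positive semidefinite matrix that has trace one and vanishes on the edges of $G$ \cite{lovasz}.

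\begin{corollary}
Let $Y$ be uniform on a finite abelian group $\Gamma$, and let $X=Y+N$ with $N$ independent of $Y$. Let $\mathcal D$ be the set of nontrivial characters $\chi$ with $\E\chi(N)\ne0$. Let $G$ be the Cayley graph on the character group with connection set $\mathcal D$. Then
\begin{align*}
\bar g_0(P_{XY})=\log\vartheta(G).
\end{align*}
Every undirected Cayley graph of a finite abelian group arises in this way.
\end{corollary}
\begin{proof}
A distribution $Q$ lies in $\mathcal Q$ exactly when $\hat Q(\chi)=\sum_yQ(y)\chi(y)$ vanishes on $\mathcal D$. By translation invariance and \eqref{eq:blind}, $\bar g_0=\log(|\Gamma|\Lambda(0))$.

The identity $\vartheta(G)=|\Gamma|\Lambda(0)$ is the standard Fourier form of $\vartheta$ \cite{decorte}. Allowing Hermitian matrices does not change $\vartheta$, since we can take real parts. Averaging over translations reduces the problem to matrices with entries $f(\chi\overline{\chi'})/|\Gamma|$. Such a matrix is feasible exactly when $f=\hat Q$ for some $Q\in\mathcal Q$, and its entries then sum to $|\Gamma|Q(0)$.

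Finally, a given symmetric set $\mathcal D$ of nontrivial characters is realized by $P_N=|\Gamma|^{-1}\big(1+|\Gamma|^{-1}\sum_{\chi\in\mathcal D}\chi\big)$.
\end{proof}

For instance, the pentagon gives $\bar g_0=\frac12\log5$, and the seven-cycle gives $\bar g_0=\log\frac{7\cos(\pi/7)}{1+\cos(\pi/7)}$.

\subsection{Prioritized private data}
The two constraints in \eqref{eq:prio} can be met together with no loss beyond that caused by the more restrictive one.

\begin{theorem}\label{th:prio}
For every $P_{X_1X_2YS}$ on finite alphabets and every $\epsilon>0$,
\begin{align*}
C^p(\epsilon)=\min\big\{C^*(P_{X_1YS}),\ H(Y|X_1,X_2)+\epsilon\big\}.
\end{align*}
\end{theorem}
\begin{proof}
See Appendix B.
\end{proof}

For constant $X_1$ this reduces to the known rate $\min\{H(Y),H(Y|X)+\epsilon\}$ of random hashing \cite{datta}.

\subsection{Exact secrecy}
Under vanishing leakage, the secrecy capacity with a noiseless main channel is $\max_{P_Y}H(Y|X)$ \cite{wyner}. Under exact secrecy it is as follows.

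\begin{theorem}\label{th:wire}
For every channel $W$ on finite alphabets, $C^w(W)=\log\kappa$, where
\begin{align*}
\kappa=\max\Big\{\sum_yQ_y(y):\ q\text{ and all }Q_y\text{ are distributions on }\mathcal Y,\ \ WQ_y=Wq\ \ \forall y\Big\}.
\end{align*}
Moreover, every exactly secret code with $M$ messages is decoded correctly with probability at most $\kappa^n/M$.
\end{theorem}
\begin{proof}
See Appendix C.
\end{proof}

\section{Conclusion}
For finite i.i.d.\ sources and an agent who observes the useful data, the capacity of perfect privacy has a single-letter formula at every level of access to the private data. Without direct access it is computed by $|\mathcal Y|$ linear programs, and direct access is worth exactly $\E\log(1/\Lambda(Y))-I(X;Y)$ bits per sample. The mechanisms are randomized and use long blocks. We have not determined the speed of convergence or given an efficient implementation. The results also do not cover an agent who observes only a noisy version of $Y$.

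\section*{Appendix A}
\subsection*{Proofs for \emph{Perfect privacy with arbitrary access}:}

\textbf{\emph{Proof of Lemma~\ref{lem:conv}:}}
Fix $y$. Differentiating the objective in \eqref{eq:formula} at $Q_y$, in the direction of any $Q\in\mathcal Q$, gives
\begin{align*}
\sum_s\omega(y,s)Q(y,s)\le1,
\end{align*}
with equality for $Q=Q_y$. By linear programming duality there is a function $f_y:\mathcal X\to\mathbb R$ such that
\begin{align*}
\sum_xf_y(x)P_X(x)=1,\qquad \sum_xf_y(x)W(x|y',s)\ge\omega(y',s)\mathbf 1\{y'=y\}\quad\forall(y',s)\in\mathcal A.
\end{align*}
Let $B=\max_{x,y}|f_y(x)|\ge1$. The right sides of the inequalities are nonnegative, so the inequalities can be multiplied across coordinates. For every $u$ and $y^n$ we obtain
\begin{align*}
\sum_{s^n}P_{A^n|U}(y^n,s^n|u)\prod_i\omega(y_i,s_i)&\le\sum_{x^n}P_{X^n|U}(x^n|u)\prod_if_{y_i}(x_i)\\
&\le1+B^n\big\|P_{X^n|U=u}-P_X^{\otimes n}\big\|_1 .
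\end{align*}
Multiply by $P_U(u)P_{Y^n|U}(y^n|u)$ and sum over $u$ and $y^n$. This gives
\begin{align*}
\E\Big[P_{Y^n|U}(Y^n|U)\prod_i\omega(A_i)\Big]\le1+B^nd.
\end{align*}
By Jensen's inequality and \eqref{eq:omega}, $-H(Y^n|U)+n(H(Y)-C^*)\le\log(1+B^nd)$. \hfill$\square$

\medskip
\textbf{\emph{Proof of Lemma~\ref{lem:comp}:}}
Fix $\zeta>0$. Consider a sequence $z^n$ in which each label $z$ occurs $n_z$ times. On the positions with label $z$, use an $n_z$-letter scheme for $p_z$ of cost at most $\Phi_{n_z}(p_z)+\zeta$. Draw these schemes independently, and let $\rho_{z^n}$ be their product. Then
\begin{align*}
\E\rho_{z^n}=\bigotimes_ip_{z_i},\qquad W^{\otimes n}\rho_{z^n}=\bigotimes_iWp_{z_i},\qquad
\E H_Y(\rho_{z^n})\le\sum_z\big(\Phi_{n_z}(p_z)+\zeta\big).
\end{align*}
Draw $\rho_{z^n}$ independently for every $z^n$, and put
\begin{align*}
\mu_0=\sum_{z^n}P_{Z^n}(z^n)\rho_{z^n}.
\end{align*}
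Let $\mu$ be obtained from $\mu_0$ by an independent uniformly random permutation of the coordinates. The permutation is part of the randomness of the scheme, so it is disclosed and $H_Y(\mu)=H_Y(\mu_0)$.

The first condition in \eqref{eq:labels} gives $\E\mu=\sum_{z^n}\pi^{\otimes n}(z^n)\bigotimes_ip_{z_i}=p^{\otimes n}$. The second gives $W^{\otimes n}\mu_0=(Wp)^{\otimes n}$, and a permutation preserves this identity. Thus $\mu$ satisfies \eqref{eq:scheme}. The entropy of a mixture obeys
\begin{align*}
H_Y(\mu_0)\le H(Z^n)+\sum_{z^n}P_{Z^n}(z^n)H_Y(\rho_{z^n}).
\end{align*}
By \eqref{eq:labels}, the number of occurrences of $z$ in $Z^n$ is distributed as $N_z$. Take expectations and let $\zeta\to0$. \hfill$\square$

\medskip
\textbf{\emph{Proof of Lemma~\ref{lem:code}:}}
Let $L=3k/\eta^2$. For $0\le w\le k$ put
\begin{align*}
b_w=\binom kw\alpha^w(1-\alpha)^{k-w},\qquad M_w=\lambda^{-w}(1-\alpha)^{-(k-w)},\qquad J_w=\lceil LM_w\rceil\le2LM_w .
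\end{align*}
Draw independent codewords $c_{w,j}$, $1\le j\le J_w$, where $c_{w,j}$ is uniform on the sequences in $\{1,2\}^k$ with $w$ ones. Define
\begin{align}\label{eq:sigma}
\sigma=\sum_{w=0}^k\frac{b_w}{J_w}\sum_{j=1}^{J_w}\delta_{c_{w,j}}.
\end{align}
Every realization satisfies $\Sym(\sigma)=\nu^{\otimes k}$ and
\begin{align*}
H(\sigma)\le\log(k+1)+\sum_wb_w\log J_w\le\log\big(2L(k+1)\big)+kR(\alpha,\lambda).
\end{align*}
For $t\in\{1,3\}$ we have $K(t|1)\le\tilde\nu(t)/\lambda$ and $K(t|2)\le\tilde\nu(t)/(1-\alpha)$. Hence $K^{\otimes k}(t^k|c_{w,j})\le M_w\tilde\nu^{\otimes k}(t^k)$. Also, $\E\sigma=\nu^{\otimes k}$.

For fixed $t^k$, the quantity $L\,(K^{\otimes k}\sigma)(t^k)/\tilde\nu^{\otimes k}(t^k)$ is therefore a sum of independent variables in $[0,1]$, and its mean is $L$. By the Chernoff bound, it exceeds $(1+\eta)L$ with probability at most $e^{-\eta^2L/3}=e^{-k}$. Thus $K^{\otimes k}\sigma\le(1+\eta)\tilde\nu^{\otimes k}$ holds with probability at least $1-(2/e)^k>0$. \hfill$\square$

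\medskip
\textbf{\emph{Proof of Lemma~\ref{lem:split}:}}
Let $\tilde p=\lambda p_1+(1-\lambda)p_3$ and $\gamma=\frac12\min_ap(a)$. Then $p_4=(p-\gamma\tilde p)/(1-\gamma)$ is a distribution, and
\begin{align}\label{eq:same}
Wp=W\tilde p=Wp_4 .
\end{align}
Fix $\theta\in(0,1)$ and $k\ge1$. Put $\eta=\theta\gamma/2$ and
\begin{align*}
\pi=(1-\theta)\nu+\theta\gamma\tilde\nu+\theta(1-\gamma)\delta_4 .
\end{align*}
Then $\sum_{z=1}^4\pi(z)p_z=p$. We construct a sequence $Z^n$ that satisfies \eqref{eq:labels}.

\emph{An exactly private block.} Take $\sigma$ from Lemma~\ref{lem:code} and define
\begin{align*}
\tau=\frac1\eta\Big(\tilde\nu^{\otimes k}-(1-\eta)K^{\otimes k}\sigma\Big).
\end{align*}
This is a distribution on $\{1,3\}^k$, because $(1-\eta)(1+\eta)\le1$. Since $\Sym$ commutes with $K^{\otimes k}$, we have $\Sym(\tau)=\tilde\nu^{\otimes k}$.

The hypotheses give $(1-\alpha)Wp_2=(\lambda-\alpha)Wp_1+(1-\lambda)Wp_3$. Hence $Wp_z=\sum_tK(t|z)Wp_t$ for $z\in\{1,2\}$, and
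\begin{align}\label{eq:block}
\sum_{z^k}\big((1-\eta)\sigma+\eta\tau\big)(z^k)\bigotimes_iWp_{z_i}
=\sum_{t^k}\big((1-\eta)K^{\otimes k}\sigma+\eta\tau\big)(t^k)\bigotimes_iWp_{t_i}=(Wp)^{\otimes k}.
\end{align}

\emph{Assembling the blocks.} We use three stocks, whose label laws are $\nu$, $\tilde\nu$ and $\delta_4$. Their initial sizes $(m_1,m_2,m_3)$ are multinomial, with $n$ trials and probabilities $(1-\theta,\ \theta\gamma,\ \theta(1-\gamma))$.

Independently of the sizes, draw $\lfloor n/k\rfloor$ i.i.d.\ pairs, each consisting of a flag and a block. The flag $F_l$ equals one with probability $\eta$ and is zero otherwise. The block has law $\sigma$ if $F_l=0$ and law $\tau$ if $F_l=1$. Build $Z^n$ from left to right as follows.
\begin{enumerate}
\item While the first two stocks both have size at least $k$, append the next block. Reduce the first stock by $k$ if the flag is zero, and the second stock by $k$ if the flag is one.
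\item When the loop stops, let $\ell$ be the total remaining stock. Go through the stocks in order. For each remaining unit, append an independent label drawn from the law of its stock.
\end{enumerate}
Exactly $n$ labels are produced. The decision to use a block is made before its flag is examined.

\emph{The type.} Condition on the initial sizes and on all flags. This fixes which positions use which stock. The blocks and the last $\ell$ labels are conditionally independent. Each block has the type law of $k$ independent draws from the label law of its stock.

The type of $Z^n$ is therefore distributed as that of $m_1$ draws from $\nu$, $m_2$ draws from $\tilde\nu$ and $m_3$ draws from $\delta_4$, all independent. Averaging over the multinomial sizes gives $\Sym(P_{Z^n})=\pi^{\otimes n}$.

\emph{Privacy.} Given $Z^n$, generate independent symbols $X_i\sim Wp_{Z_i}$. Divide the positions into consecutive groups of $k$, where the last group may be shorter. By the \emph{history} of a group we mean the initial sizes, the flags used before the group, and the labels and symbols in all earlier positions.

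The history determines whether the group is filled in step 1 or in step 2. In step 1 the next pair is independent of the history, so the symbols of the group have conditional law $(Wp)^{\otimes k}$ by \eqref{eq:block}. In step 2 they are conditionally independent with law $Wp$ by \eqref{eq:same}. Thus $X^n\sim(Wp)^{\otimes n}$, which is the second condition in \eqref{eq:labels}.

\emph{Entropy.} Given the initial sizes and all pairs, only the last $\ell$ labels are undetermined. Each of them has at most two possible values. Therefore
\begin{align*}
H(Z^n)\le2\log(n+1)+\frac nk\big(1+H(\sigma)+\eta k\big)+\E\ell .
\end{align*}
Let $n\to\infty$ with $k$ and $\theta$ fixed. Since $\eta<\theta\gamma$, the law of large numbers shows that $m_2\ge k+k\sum_lF_l$ with probability tending to one. On that event the loop stops only when the first stock falls below $k$, so $\ell\le n-m_1+k$. Hence
\begin{align}\label{eq:left}
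\E\ell\le\theta n+o(n).
\end{align}
The law of large numbers and bounded convergence also give $\frac1n\E\,\Phi_{N_z}(p_z)\to\pi(z)\Phi(p_z)$. Lemma~\ref{lem:comp} now yields
\begin{align*}
\Phi(p)\le\frac{1+H(\sigma)}k+\eta+\theta+\sum_{z=1}^4\pi(z)\Phi(p_z).
\end{align*}
Let $k\to\infty$, using the bound on $H(\sigma)$ in Lemma~\ref{lem:code}, and then let $\theta\to0$. The distributions $p_z$ do not depend on $\theta$, and $\pi\to\nu$. This proves the lemma. \hfill$\square$

\section*{Appendix B}
\subsection*{Proofs for \emph{Prioritized private data}:}
\textbf{\emph{Proof of Theorem~\ref{th:prio}:}}
The upper bound follows from Theorem~\ref{th:main} and \eqref{eq:trivial}.

For achievability, define schemes, $\mathcal Q$ and $\omega$ with respect to $W=P_{X_1|A}$. Put $C_1=C^*(P_{X_1YS})$ and $V=P_{X|A}$. Fix $\beta\ge0$, and give a scheme for $p$ the cost
\begin{align*}
\E\Big[H_Y(\mu)+\beta D\big(V^{\otimes n}\mu\,\big\|\,(Vp)^{\otimes n}\big)\Big]=H(Y^n|U)+\beta I(U;X^n).
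\end{align*}
Let $\Phi^\beta(p)$ be the limiting optimal cost per letter, which exists by subadditivity. The constant scheme shows that $0\le\Phi^\beta(p)\le\log|\mathcal Y|$, and that $\Phi^\beta(p)=0$ if $Y$ is constant under $p$. We follow the additional term through the same constructions.

\emph{Lemma~\ref{lem:comp}.} Let $\bar V=\E\bigotimes_iVp_{Z_i}=\E V^{\otimes n}\mu_0$. Then
\begin{align*}
\E D\big(V^{\otimes n}\mu_0\|(Vp)^{\otimes n}\big)&=D\big(\bar V\|(Vp)^{\otimes n}\big)+\E D\big(V^{\otimes n}\mu_0\|\bar V\big)\\
&\le D\big(\bar V\|(Vp)^{\otimes n}\big)+\sum_{z^n}P_{Z^n}(z^n)\,\E D\Big(V^{\otimes n}\rho_{z^n}\Big\|\bigotimes_iVp_{z_i}\Big),
\end{align*}
by joint convexity. The last divergence is additive over the label classes, and the random permutation does not change the cost. Thus Lemma~\ref{lem:comp} holds for the new cost, with the extra term $\beta D(\bar V\|(Vp)^{\otimes n})$.

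\emph{Lemma~\ref{lem:code}.} In the setting of Lemma~\ref{lem:split}, let $V_\sigma=\sum_{z^k}\sigma(z^k)\bigotimes_iVp_{z_i}$, where $\sigma$ is the random code \eqref{eq:sigma}. We use the usual soft covering estimate \cite{hou}. Given one codeword $c_{w,j}=z^k$, the conditional mean of $V_\sigma$ is at most $(Vp)^{\otimes k}+M_w^{-1}\bigotimes_iVp_{z_i}$. Expand the divergence as a sum over the codewords, and apply Jensen's inequality to the remaining codewords in each term. This gives
\begin{align*}
\E D\big(V_\sigma\|(Vp)^{\otimes k}\big)\le\E\log\Big(1+\frac1{M_{w(Z^k)}}\prod_{i=1}^k\frac{(Vp_{Z_i})(X_i)}{(Vp)(X_i)}\Big).
\end{align*}
On the right, the pairs $(Z_i,X_i)$ are i.i.d.\ with $Z_i\sim\nu$ and $X_i\sim Vp_{Z_i}$, and $w(Z^k)$ is the number of ones.

The logarithm of the second summand is a sum of $k$ bounded i.i.d.\ variables. Since $p_2\le p/(1-\alpha)$, their mean satisfies
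\begin{align*}
\alpha D(Vp_1\|Vp)+(1-\alpha)D(Vp_2\|Vp)-R(\alpha,\lambda)\le\alpha\Delta,\qquad\text{where}\quad \Delta=\Big[D(Vp_1\|Vp)-\log\frac1\lambda\Big]^+.
\end{align*}
Using $\log(1+2^t)\le1+[t]^+$, the expected divergence is at most $k\alpha\Delta+O(\sqrt k)$. The divergence is nonnegative, and the conclusion of Lemma~\ref{lem:code} holds with probability at least $1-(2/e)^k$. Hence some $\sigma$ satisfies that conclusion together with
\begin{align*}
D\big(V_\sigma\|(Vp)^{\otimes k}\big)\le k\alpha\Delta+o(k).
\end{align*}

\emph{Lemma~\ref{lem:split}.} Let $c=\log(1/\min_ap(a))$, so that $D(Vp'\|Vp)\le c$ for every distribution $p'$. Apply the chain rule over the groups of $k$ positions. By convexity, conditioning on the whole history can only increase each term. A group filled in step 1 contributes at most $D(V_\sigma\|(Vp)^{\otimes k})+\eta kc$. A position filled in step 2 contributes at most $c$. Thus
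\begin{align*}
D\big(\bar V\|(Vp)^{\otimes n}\big)\le\frac nk\Big(D\big(V_\sigma\|(Vp)^{\otimes k}\big)+\eta kc\Big)+c\,\E\ell .
\end{align*}
Use \eqref{eq:left} and take the limits in the same order as before. Lemma~\ref{lem:split} then holds for $\Phi^\beta$, with the extra term $\beta\alpha\Delta$.

\emph{Lemma~\ref{lem:many}.} We have $P_{j-1}\ge(1-\delta)P$ and $\lambda=(1-\delta)\lambda_j$. The value of $\Delta$ in step $j$ is therefore at most $[D(Vq_j\|P_X)-\log(1/\lambda_j)]^+$. The same telescoping sum gives
\begin{align}\label{eq:manybeta}
\Phi^\beta(P)\le\sum_jw_j\Big(\Phi^\beta(q_j)+\log\frac1{\lambda_j}+\beta\Big[D(Vq_j\|P_X)-\log\frac1{\lambda_j}\Big]^+\Big)+\log e.
\end{align}

\emph{Passing to blocks.} Let $r=\min\{C_1,H(Y|X)+\epsilon\}$. Use the classes $j=(y^k,t)$ from the proof of Theorem~\ref{th:main}, and multiply each $\lambda_j$ in \eqref{eq:lambda} by $2^{-k(C_1-r)}\le1$. Define
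\begin{align*}
\xi(y,s)=\sum_xV(x|y,s)\log\frac{P_{X|Y}(x|y)}{P_X(x)},\qquad\text{so that}\qquad\E\xi(A)=I(X;Y).
\end{align*}
We have $V^{\otimes k}q_j\le P_{X^k|Y^k=y^k}/P_{T|Y^k}(t|y^k)$, and $\sum_i\xi(a_i)$ is constant on each class. Hence, for every $a^k$ in class $j$,
\begin{align*}
D\big(V^{\otimes k}q_j\|P_X^{\otimes k}\big)-\log\frac1{\lambda_j}\le\sum_{i=1}^k\big(\xi(a_i)-\log\omega(a_i)-C_1+r\big).
\end{align*}
Under $P^{\otimes k}$ the summands are bounded and i.i.d., with mean $r-H(Y|X)\le\epsilon$. Apply \eqref{eq:manybeta} to the $k$-letter source, divide by $k$ and let $k\to\infty$. We obtain
\begin{align}\label{eq:lagr}
\Phi^\beta(P)\le H(Y)-r+\beta\epsilon\qquad\text{for every }\beta\ge0 .
\end{align}

Finally, $C^p$ is bounded and nondecreasing, and it is concave by time sharing. At the point $\epsilon>0$ it therefore has a finite supergradient $\beta\ge0$. Every mechanism with $I(U;X_1^n)=0$ then satisfies
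\begin{align*}
\tfrac1nI(U;Y^n)-\tfrac\beta nI(U;X^n)\le C^p(\epsilon)-\beta\epsilon .
\end{align*}
Hence $H(Y)-\Phi^\beta(P)\le C^p(\epsilon)-\beta\epsilon$. Together with \eqref{eq:lagr}, this gives $C^p(\epsilon)\ge r$. \hfill$\square$

\section*{Appendix C}
\subsection*{Proofs for \emph{Exact secrecy}:}
\textbf{\emph{Proof of Theorem~\ref{th:wire}:}}
The dual of the linear program for $\kappa$ provides vectors $v_y\in\mathbb R^{\mathcal Y}$ in the row space of $W$ such that $v_y\ge\delta_y$ and $\sum_yv_y\le\kappa$ entrywise. Put $v_{y^n}=\bigotimes_iv_{y_i}$. Then $v_{y^n}\ge\delta_{y^n}$ and $\sum_{y^n}v_{y^n}\le\kappa^n$.

For an exactly secret code, $\langle v_{y^n},\mu_m\rangle$ does not depend on $m$. If $\mathcal B_1,\dots,\mathcal B_M$ are the decoding sets, then
\begin{align*}
\sum_m\mu_m(\mathcal B_m)\le\sum_m\sum_{y^n\in\mathcal B_m}\langle v_{y^n},\mu_m\rangle\le\sum_{y^n}\langle v_{y^n},\mu_1\rangle\le\kappa^n .
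\end{align*}
This proves the last claim of the theorem and the bound $C^w\le\log\kappa$.

For achievability, let $q$ and $(Q_y)$ attain $\kappa$, and define the distribution $p(y)=Q_y(y)/\kappa$. Fix $k\ge1$ and $\eta\in(0,\frac12)$. Consider the source with leakage matrix $W^{\otimes k}$ whose useful data has the distribution
\begin{align*}
\tilde P=(1-2\eta)p^{\otimes k}+\eta q^{\otimes k}+\eta\,\mathrm{Unif}(\mathcal Y^k).
\end{align*}
Replacing $q^{\otimes k}$ by $\bigotimes_iQ_{y_i}$ does not change the image under $W^{\otimes k}$. For this source, therefore, $\Lambda(y^k)\ge\eta\kappa^kp^{\otimes k}(y^k)$. Every term of the sum in \eqref{eq:blind} is nonnegative, so Corollary~\ref{cor:blind} gives
\begin{align*}
\bar g_0\ge(1-2\eta)\sum_{y^k}p^{\otimes k}(y^k)\log\frac{\Lambda(y^k)}{\tilde P(y^k)}
\ge(1-2\eta)\big(k\log\kappa+\log\eta\big),
\end{align*}
where the last step uses $D(p^{\otimes k}\|\tilde P)\ge0$.

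Take $\eta$ small, then $k$ large, and then $n$ large. We obtain a perfectly private mechanism $U$ for which $\frac1{kn}I(U;Y^{kn})$ exceeds any prescribed number below $\log\kappa$. Regard $P_{Y^{kn}|U}$ as a discrete memoryless channel, and use an ordinary channel code for it at a rate below $I(U;Y^{kn})$. Every input letter of this channel induces the same distribution at the eavesdropper. Hence so does every codeword, and the code is exactly secret. Thus $C^w\ge\log\kappa$. \hfill$\square$

\end{document}
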